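\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathcal{L}}

\title{A Sharp Phase Transition in Topic Model Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral methods estimate a topic matrix well when the leading singular vectors of the corpus are accurate. We study the problem without this requirement and find that the minimax error has a jump. Consider $n$ documents of length $N\ge2$ on $p$ words, with $K\ge3$ topics that have anchor words, and let $\theta$ be the $K$-th eigenvalue of the suitably normalized word co-occurrence matrix. We determine the minimax $\ell_1$ rate on both sides of the threshold $nN(N-1)\theta^2=p$, including its logarithmic factor and its dependence on the smallest word frequency and on the spread of the topic weights. The threshold is located up to a constant in general, and exactly when $n\gg p$ under standard conditions. In a wide range, the error falls from a constant to a negative power of $p$ when $n$ grows by an arbitrarily small fraction. The upper bounds come from a simplex that is built from instruments in place of singular vectors, and the lower bounds from information percolation.
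\end{abstract}

\section{Introduction}

Topic models summarize a corpus by a few distributions on its vocabulary. We work with the {\it probabilistic Latent Semantic Indexing} model \cite{hofmann}. There are $n$ documents, $p$ words and $K$ topics. The unknown matrices
\[
A=[A_1,\ldots,A_K]\in\R^{p\times K},\qquad W=[w_1,\ldots,w_n]\in\R^{K\times n}
\]
are nonrandom, and their columns are probability vectors. Document $i$ consists of $N\ge2$ word occurrences, or {\it tokens}, drawn from column $i$ of $D_0=AW$. All tokens are independent. (If only counts are given, put the tokens of each document in random order.) Let $a_j\in\R^K$ be row $j$ of $A$ and $h_j=\|a_j\|_1$. We assume that each topic has an {\it anchor word}, that is, a word with positive probability under this topic only.

Our goal is to estimate $A$ under the loss $\Loss=\min_\pi\sum_k\|\hat A_k-A_{\pi(k)}\|_1$, where $\pi$ ranges over permutations. Ke \cite{ke} found that entrywise ratios of the singular vectors of $D_0$ lie in a simplex from which $A$ can be read off. The main theorem of that paper assumes that $A^TA/\beta_p$ has a nonsingular limit, that $WW^T/n$ is well conditioned, and that an accurate vertex search is available, among other conditions. With $s_p=\max_k\|A_k\|_0$, it gives
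\begin{equation}\label{kebound}
\Loss\le C\frac{h_{\max}}{h_{\min}}\Big(\frac{s_p\sqrt{h_{\max}}}{\sqrt{Nn\beta_p}}+\frac{(\gamma_n\vee1)\sqrt{s_p}}{Nn\beta_p}\Big)\log^2(n\vee p),
\end{equation}
where $\gamma_n$ is the largest row sum of $D_0$. For long documents, \cite{kewangm,bing} later obtained the optimal rate $\sqrt{p/(Nn)}$ up to logarithms. Sparse topics are treated in \cite{tran} and growing $K$ in \cite{bing,fan}. The closest result to ours is by Ke and Wang \cite{kewangj}, who allow short documents and similar topics. In terms of the signal strength $\theta$ defined in Section~\ref{sec:theory}, they prove
\begin{equation}\label{kwbound}
\Loss\le C\sqrt{\frac{p\log n}{Nn\theta^2}}\qquad\mbox{when } N\ge\log^3n\mbox{ and } Nn\theta^2\ge p\log^2n,
\end{equation}
for $h_{\min}\asymp1/p$ and well-conditioned $WW^T/n$. Their proof shows that the singular vectors are accurate entry by entry. It leaves open how many documents are needed for consistency, and what can be done when the singular vectors are inaccurate or carry no information.

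We answer both questions for $K\ge3$. Let $\delta$ and $\omega$ be lower bounds on $h_{\min}$ and $\lambda_{\min}(WW^T/n)$, and put
\begin{equation}\label{psi}
\theta_c=\sqrt{\frac{p}{nN(N-1)}},\qquad
\psi(b)=\sqrt{\frac{\log p}{Nn\delta\omega}\Big(1+\frac1{Nb}\Big)}.
\end{equation}
All of $\delta,\omega,\theta$ may tend to zero. Our findings are as follows.
\begin{itemize}
\item If $\theta\le(1-\epsilon)\theta_c$, the minimax rate is $1\wedge\psi(\delta\omega)$. It does not depend on $\theta$.
\item If $\theta\ge C\theta_c$, the minimax rate is $1\wedge\psi(\theta)$.
\item If $n/p\to\infty$, $\delta\asymp1/p$ and $\omega\asymp1$, the constant $C$ can be replaced by $1+\epsilon$.
\end{itemize}
For example, let $\delta\asymp1/p$, $\omega\asymp1$, $\theta=p^{-1/2}$, and fix $N$. With $0.99\,p^2/(N(N-1))$ documents, no estimator is consistent. With $1.01\,p^2/(N(N-1))$ documents, the minimax error has order $p^{-1/4}\sqrt{\log p}$. In the usual spiked matrix models, by contrast, the accuracy of the leading eigenvector improves continuously past the threshold \cite{bbp,bgn}.

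Section~\ref{sec:ideal} explains the mechanism without noise, and Section~\ref{sec:method} turns it into an estimator. The theorems are stated in Section~\ref{sec:theory}, discussed in Section~\ref{sec:discuss}, and proved in Section~\ref{sec:proof}.

\section{A simplex from instruments (idealized case)}\label{sec:ideal}

Let $\bar w=W\one_n/n$, and let $m=A\bar w$ be the vector of expected word frequencies.

\begin{defin}
An instrument is a matrix $Z\in\R^{K\times n}$ with $ZZ^T\preceq nI$. Its strength is the smallest singular value $\sigma_K(\Lambda)$ of $\Lambda=ZW^T/n$.
\end{defin}

Row $j$ of $D_0Z^T/n$ is $y_j=\Lambda a_j$. Dividing it by $m_j=\bar w^Ta_j$ gives the following version of the simplex in \cite{ke}.

\begin{lem}[The simplex]\label{lem:simplex}
Suppose $Z$ has positive strength. Let $V=\Lambda\,\diag(\bar w)^{-1}$ and $\pi_j=\diag(\bar w)a_j/m_j$. Then $\pi_j$ is a probability vector and $y_j/m_j=V\pi_j$. Thus the ratios lie in the simplex spanned by the columns of $V$, with the anchor words at its vertices. Moreover $V^{-1}y_j=\diag(\bar w)a_j$, which gives $A$ after normalizing the columns.
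\end{lem}

The identity is exact even if $Z$ is a poor estimate of the row space of $W$. When $D_0$ is replaced by word frequencies independent of $Z$, a weak instrument inflates the variance but causes no bias. Just above $\theta_c$, the SVD finds word directions at a fixed angle from the truth. They yield instruments whose strength has the same order as if these directions were known. Below $\theta_c$, in the worst case, one cannot do better than to use the counts of the anchor words themselves as the instrument. This is the source of the jump.

\section{An SVD-based method}\label{sec:method}

The method builds a list of instruments and keeps the one with the least degenerate simplex. Rare words can create outlying noise eigenvalues, so we lower the dimension gradually and use fresh data at each step.

\medskip\noindent{\bf The method.} Input: the corpus, $K$, and an integer $x\ge1$ that sets the confidence level. Output: $\hat A$.
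\begin{enumerate}
\item {\it Splitting.} Let $T=\lceil\log_{1024}p\rceil$. Form a pilot batch and a regression batch, each of weight $q=1/8$, and batches $(l,t)$ of weight $q=2^{-t}/(4x)$ for $1\le l\le x$, $1\le t\le T$. If $N\ge4(xT+2)$ (the {\it long case}), each batch takes from every document two blocks of $N_q=\lceil qN/2\rceil$ tokens, all blocks being disjoint. Otherwise (the {\it short case}), each document independently joins at most one batch, with probability equal to the weight of the batch, and supplies two disjoint blocks of $N_q=\lfloor N/2\rfloor$ tokens. A batch gives two $p\times n$ matrices $D',D''$ of word fractions, with zero columns for documents outside it. From the pilot batch compute $\hat h=D'\one_n/n$ and $\hat H=\diag(\hat h)$.

\item {\it Repeated SVD.} For each batch $(l,t)$ let $Y'=\hat H^{-1/2}D'$ and $Y''=\hat H^{-1/2}D''$. Transpose both if we are in the long case and $n<p$. For each $l$, start from the identity matrix $U_0$, whose size $d_0$ is the number of rows of $Y'$. While $d_{t-1}>K$, let $d_t=K\vee\lceil d_{t-1}/1024\rceil$ and $U_t=U_{t-1}\Xi_t$. Here $\Xi_t$ holds the first $d_t$ left singular vectors of $U_{t-1}^TY'Y''^TU_{t-1}$, computed from batch $(l,t)$. After at most $T$ steps the run ends with a matrix $U$ that has $K$ columns.

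\item {\it Instruments.} Steps 3--5 use the regression batch. For each run take $Z$ with $ZZ^T=nI$ and with the row space of $U^T\hat H^{-1/2}D'$. If Step 2 transposed the data, take $Z=\sqrt nU^T$ instead. For each set of $K$ words, also take $Z$ with $ZZ^T=nI$ and with the row space of these $K$ rows of $D'$. Skip cases of rank less than $K$. In every $Z$, set to zero the columns of norm greater than $1/\hat\nu$, where $\hat\nu^2=(x+\log p)/(Nn\min_j\hat h_j)$.

\item {\it Vertices.} For each $Z$, let $\hat y_j$ be row $j$ of $D''Z^T/n$, and let $\hat r_j=\hat y_j/\hat m_j$ with $\hat m=D''\one_n/n$. Choose $\hat V=[\hat r_{j_1},\ldots,\hat r_{j_K}]$ to maximize $|\det\hat V|$. Keep the $Z$ with the largest $\sigma_K(\hat V)$.

\item {\it Topics.} Stack the positive parts of the vectors $\hat V^{-1}\hat y_j$ as rows, and rescale the columns to sum to one.
\end{enumerate}
If an operation is undefined, output any topic matrix. The method does not need $\delta$, $\omega$ or $\theta$, and it runs in polynomial time for fixed $K$.

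To reach the exact threshold we add a preliminary step with a small parameter $\eta>0$. It adds artificial documents so that all words have the same noise level.
\begin{enumerate}
\item[0a.] Send the documents independently to groups $I_0,I_1,I_2$ with probabilities $1-2\eta,\eta,\eta$. Form $D',D''$ from $I_1$ with blocks of $\lfloor N/2\rfloor$ tokens, and put
\[
\tilde m=\frac{D'\one_n}{\eta n},\qquad
\tilde g_j=\frac1{\eta np}\sum_{j'}\frac{(D''D'^T)(j,j')}{\tilde m_j\tilde m_{j'}},\qquad
\tilde g=\eta+\max_j\tilde g_j .
\]
Let $\tilde M=\diag(\tilde m)$, $t_j=\tilde g-\tilde g_j$ and $\bar t=p^{-1}\sum_jt_j$.
\item[0b.] If token $s$ of document $i\in I_0$ is word $j$, let $\phi_{is}=\tilde M^{-1/2}e_j$. Add $n_0=|I_0|$ artificial documents, whose $N$ vectors $\phi_{is}$ have entries $\pm t_j^{1/2}\bar t^{-1/4}$ with independent fair signs. Summing over all $2n_0$ documents, form
\[
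\hat G=\{\tilde g\,p\,n_0N(N-1)\}^{-1/2}\sum_i\sum_{s\ne s'}\phi_{is}\phi_{is'}^T .
\]
Let $\mathcal U$ be the span of its eigenvectors with eigenvalues outside $[-2-\eta,2+\eta]$.
\item[0c.] Apply Steps 1--5 to the documents in $I_2$, without transposing. In Step 2, let $U_0$ be an orthonormal basis of $\hat H^{1/2}\tilde M^{-1/2}\mathcal U$ and $d_0=\dim\mathcal U$.
\end{enumerate}

\section{Asymptotic analysis}\label{sec:theory}

Fix $K\ge2$ and $c_0>0$. Constants $C,c$ depend only on $(K,c_0)$ unless we say otherwise, and $\|\cdot\|$ is the Euclidean or operator norm. Write $M=\diag(m)$, $H=\diag(h)$, $\Sigma_W=WW^T/n$, and let $\Omega=D_0D_0^T/n$ be the word co-occurrence matrix.

\begin{defin}
The signal strength is
\[
\theta(A,W)=\sqrt{p/p_*}\;\lambda_K(M^{-1/2}\Omega M^{-1/2}),\qquad
p_*=\max_j\sum_{j'}\frac{\Omega(j,j')}{m_jm_{j'}} .
\]
For $\delta,\omega,\theta>0$, the class $\Phi(\delta,\omega,\theta)$ consists of all $(A,W)$ such that each topic has an anchor word and
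\[
\min_k\bar w(k)\ge c_0,\qquad h_{\min}\ge\delta,\qquad\lambda_{\min}(\Sigma_W)\ge\omega,\qquad\theta(A,W)\ge\theta .
\]
\end{defin}

In this class $c_0h_j\le m_j\le h_j$ and $\delta\le K/p$. The number $p_*$ measures the noise level of the noisiest word. It satisfies $p\le p_*\le p/c_0$ and equals $p$ when all words are equally frequent, so it matters only for the exact constant. The matrix $A^TH^{-1}A$ is symmetric and stochastic, and the anchor words give $A^TH^{-1}A\succeq\delta I$. Hence
\begin{equation}\label{range}
\sqrt{c_0}\,\delta\omega\le\theta(A,W)\le\lambda_{\min}(\Sigma_W)/c_0 .
\end{equation}
If $\omega\asymp1$, then $\theta(A,W)\asymp\lambda_{\min}(A^TH^{-1}A)$, which is the signal strength used in \cite{kewangj}.

The analysis of Step 2 needs only second moments.

\begin{lem}[One SVD step]\label{lem:step}
Let $Y'=\Theta+E'$ and $Y''=\Theta+E''$ be independent $d\times e$ matrices, where $\Theta$ is nonrandom of rank $K$ and $s=\sigma_K(\Theta)$. Suppose the vectorizations of $E'$ and $E''$ are centered with covariance $\preceq vI$. Let $\Xi$ hold the first $d'$ left singular vectors of $Y'Y''^T$, where $K\vee(d/1024)\le d'\le d$. Let $\Delta$ be the maximum of $\|(I-\Xi\Xi^T)u\|$ over unit vectors $u\in\col(\Theta)$. Then
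\[
\E\Delta\le C\big(v\sqrt{de}/s^2+\sqrt{vd}/s\big).
\]
\end{lem}

Let $\psi_x(b)$ be the quantity in \eqref{psi} with $x+\log p$ in place of $\log p$.

\begin{thm}[Error rate]\label{thm:rate}
There are constants $C,c_1>0$ such that the following holds for $(A,W)\in\Phi(\delta,\omega,\theta)$ and $x^2\le c_1Nn\delta\omega$. With probability at least $1-Ce^{-x}$, Steps 1--5 give $\Loss\le C\psi_x(\delta\omega)$. If $\theta\ge Cx^2\theta_c$, they also give $\Loss\le C\psi_x(\theta)$.
\end{thm}

{\bf Remark}. Under the conditions of \cite{ke} we may take $c_0,\omega\asymp1$, $\delta=h_{\min}$ and $\theta=c\beta_p/h_{\max}$. We also have $s_p\ge p/K$ and $ch_{\min}\le\beta_p\le Ch_{\max}$. Let $x=\lceil3\log(n\vee p)\rceil$. If the right side of \eqref{kebound} is bounded, then $Nn\delta$ and $(\theta/\theta_c)^2$ are both at least $cpx^4$. Theorem~\ref{thm:rate} then improves \eqref{kebound} by a factor of order at least $\sqrt p\log^{3/2}(n\vee p)$, with the same probability $1-o((n\vee p)^{-2})$ and with no assumption on the vertex search. The conditions in \eqref{kwbound} force $\theta/\theta_c\ge c\sqrt N\log n$, far above the threshold. There $\psi_x(\theta)$ is of order $(\theta^2+\theta/N)^{1/2}$ times the bound \eqref{kwbound}.

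\medskip
For Step 0 we need the spectrum of the noise. Let $\mu_{sc}$ be the semicircle law on $[-2,2]$.

\begin{lem}[Noise spectrum]\label{lem:sc}
Let $p\to\infty$ and $n/p\to\infty$, with $N\ge2$ arbitrary. Let $\xi_{is}\in\R^p$, for $i\le2n$ and $s\le N$, be independent and centered, with laws not depending on $s$. Suppose that $\|\xi_{is}\|^2\le Cp$, that the covariances satisfy $\Sigma_i\preceq CI$, and that $\|(np)^{-1}\sum_i\tr(\Sigma_i)\Sigma_i-I\|\to0$. Put
\[
X=\{npN(N-1)\}^{-1/2}\sum_i\sum_{s\ne s'}\xi_{is}\xi_{is'}^T .
\]
Then $\sup_{\|u\|=1}\E|u^Tf(X)u-\int f\,d\mu_{sc}|\to0$ for every bounded continuous $f$.
\end{lem}

\begin{thm}[Exact threshold]\label{thm:sharp}
Fix $\kappa>1$, $c_2>0$ and $x$. Suppose $p\to\infty$, $n/p\to\infty$, $\delta\ge c_2/p$, $\omega\ge c_2$ and $\theta=\kappa\theta_c$. There are $\eta=\eta(\kappa)$ and $C_*=C_*(K,c_0,c_2,\kappa)$ such that Steps 0--5 give $\Loss\le C_*\psi(\theta)$ with probability at least $1-Ce^{-x}-o(1)$, uniformly on $\Phi(\delta,\omega,\theta)$.
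\end{thm}

For the lower bound we must limit what the whole corpus reveals about one document. The next lemma adapts the information-percolation bound of \cite{abbe,pw} to observations that involve several edges at once. This form allows almost one hidden sign per word, which the exact constant requires.

\begin{lem}[Percolation]\label{lem:perc}
Let $\sigma=(\sigma_v)$ be independent fair signs on a finite vertex set, except that a root $o$ has $\sigma_o=1$. For a pair $a=\{u,v\}$ write $\sigma_a=\sigma_u\sigma_v$. Let finitely many finite-valued observations $y_e$ be independent given $\sigma$, with
\[
\PP(y_e=y\mid\sigma)=\mu_e(y)+\sum_a\sigma_ak_{e,a}(y)\ \ge\ \underline\mu_e(y)>0 .
\]
Suppose that, for each $e$, the functions $k_{e,a}$ are orthogonal for the weights $1/\underline\mu_e$, and that $\varrho_{e,a}=\sum_yk_{e,a}(y)^2/\underline\mu_e(y)$ satisfies $\sum_a\varrho_{e,a}\le1$. Let each $e$ independently open at most one edge, namely $a$ with probability $\varrho_{e,a}$. Then, for each vertex $v$,
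\[
\E\big[\E(\sigma_v\mid(y_e))^2\big]\le\PP(\mbox{an open path joins $v$ to $o$}).
\]
\end{lem}

Let $R^*$ be the infimum of all $r$ for which some estimator has $\PP(\Loss\ge r)\le1/3$ throughout $\Phi(\delta,\omega,\theta)$.

\begin{thm}[Lower bound]\label{thm:lower}
Let $K\ge3$, $c_0\le1/(2K)$ and $\epsilon\in(0,1)$. There are positive $c_3=c_3(K)$ and $c_4=c_4(K,\epsilon)$ such that the following holds. If $n,p\ge1/c_4$, $\delta\le c_3/p$, $\omega\le c_3$ and $\delta\omega\le\theta\le c_4\omega$, then $R^*\ge c_3\min\{1,\psi(\theta)\}$. If also $\theta\le(1-\epsilon)\theta_c$, then $R^*\ge c_3\min\{1,\sqrt\epsilon\,\psi(\delta\omega)\}$.
\end{thm}

By \eqref{range}, these conditions cover the whole range of $(\delta,\omega,\theta)$ up to constants. Now take $x$ to be a large constant in Theorems~\ref{thm:rate} and~\ref{thm:sharp}. If $x^2>c_1Nn\delta\omega$, the trivial bound $\Loss\le2K$ suffices. Since the classes shrink as $\theta$ grows, we obtain the following.

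\begin{cor}[Phase transition]
Under the conditions of Theorem~\ref{thm:lower},
\[
R^*\asymp
\begin{cases}
1\wedge\psi(\delta\omega),&\theta\le(1-\epsilon)\theta_c,\\
1\wedge\psi(\theta),&\theta\ge C\theta_c .
\end{cases}
\]
If $p\to\infty$, $n/p\to\infty$, $\delta\asymp1/p$ and $\omega\asymp1$, the second line holds for $\theta\ge(1+\epsilon)\theta_c$. The implied constants may depend on $\epsilon$.
\end{cor}

In particular, let $\delta=c_3/p$, $\omega=c_3$, $p^{-1/2}\le\theta\ll1/(N\vee\log p)$, and $n_c=p/\{N(N-1)\theta^2\}$. For large $p$ we have $R^*\ge c_3$ at $n=(1-\epsilon)n_c$, while $R^*\asymp\sqrt{\theta\log p}\to0$ at $n=(1+\epsilon)n_c$. So $n_c$ is the exact threshold for consistency.

\section{Discussions}\label{sec:discuss}

The new results are the jump of the minimax error, its exact location, and the rates on its two sides as functions of $(n,N,p,\delta,\omega,\theta)$.

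Several ingredients have earlier sources. The ratio simplex is from \cite{ke}, which builds on \cite{jin}. Recovering topics from co-occurrences with anchor words goes back to \cite{arora}. Split-sample instruments are classical \cite{angrist}, and \cite{fan} also removes bias by pairing different tokens of a document. The maximum-volume search is from \cite{winter}. Repeated projection on a fraction of the principal components was used for robust estimation in \cite{lrv}. Lemma~\ref{lem:sc} is a variant of the semicircle law of \cite{baiyin}, and its use follows the resolvent approach to spiked matrices \cite{bgn}. Spectral thresholds for weak recovery in a Gaussian topic model appear in \cite{gjm}. Nearly coincident topics are studied in \cite{nguyen}, with Dirichlet weights and a fixed vocabulary.

Some cases remain open. Outside the conditions of Theorem~\ref{thm:sharp}, we locate the transition only between $(1-\epsilon)\theta_c$ and $C\theta_c$. For $K=2$ the upper bounds hold, but we do not claim that they are sharp. That case is special because $\|A_1-A_2\|_1^2\le4\lambda_{\min}(A^TH^{-1}A)$, so two nearly collinear topics are both close to $m$. The constants in the method were chosen for the proofs, and we have not studied it numerically.

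\section{Proofs}\label{sec:proof}

Besides the scalar inequalities of Bernstein and Chernoff, we use two standard facts.
\begin{itemize}
\item[(F1)] \cite{tropp} Let independent positive semidefinite $K\times K$ matrices have norms at most $R$ and means summing to $qI$. Their sum is $\succeq qI/2$ with probability at least $1-Ke^{-q/(8R)}$.
\item[(F2)] \cite{bousquet} Let $S$ be a sum of independent centered vectors of norm at most $R$, with $\mathrm{Cov}(S)\preceq vI$. Then $\|S\|\le2\E\|S\|+\sqrt{2vx}+2Rx$ with probability at least $1-e^{-x}$.
\end{itemize}
We say that a matrix $U$ with orthonormal columns, or its span, {\it $\alpha$-covers} a subspace if $\|U^Tu\|\ge\alpha\|u\|$ for all $u$ in the subspace.

\subsection{Proof of Lemma~\ref{lem:step}}

Write $\Theta=PQ^T$ with $Q^TQ=I_K$, and let $G=Y'Y''^T$. The matrix $G$ differs from $R=E'(I-QQ^T)E''^T$ by a matrix of rank at most $K$. Conditioning on $E''$ gives $\E\|R\|_F^2\le v^2d^2e$. Since $d'+1-K\ge d/(1024K)$,
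\[
\E\sigma_{d'+1}(G)\le\E\|R\|_F/\sqrt{d'+1-K}\le Cv\sqrt{de}.
\]
Let $P^+=P(P^TP)^{-1}$, which has norm $1/s$, and $\Gamma=Q^TE''^TP^+$. Then
\[
GP^+=P(I+\Gamma)+E'Q+E'E''^TP^+ .
\]
Second moments give $\E\|\Gamma\|\le C\sqrt v/s$, $\E\|E'Q\|\le C\sqrt{vd}$ and $\E\|E'E''^TP^+\|\le Cv\sqrt{de}/s$. If $\|\Gamma\|\le1/2$, multiply the identity by $I-\Xi\Xi^T$ to get
\[
s\Delta\le\|(I-\Xi\Xi^T)P\|\le2\big(\sigma_{d'+1}(G)/s+\|E'Q\|+\|E'E''^TP^+\|\big).
\]
Otherwise $\Delta\le1\le2\|\Gamma\|$. Taking expectations proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We may increase $\delta$ and $\omega$ to $h_{\min}$ and $\lambda_{\min}(\Sigma_W)$. Let $b=\delta\omega$ for the first claim and $b=\theta$ for the second. We may assume $b\ge\delta\omega$, since otherwise the first claim implies the second. Put
\[
\ell=x+\log p,\qquad\nu=\sqrt{\ell/(Nn\delta)},\qquad\rho=\sqrt\omega\,\{1+1/(Nb)\}^{-1/2},
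\]
so that $\psi_x(b)=\nu/\rho$. As $\Loss\le2K$, we may assume that $\nu/\rho$ is below a small constant. Then $Nn\delta\omega/\ell$ is large. Each of the four parts below discards an event of probability at most $Ce^{-x}$.

\medskip\noindent{\it (a) The batches.} For a batch with document set $I$, let $W_I$ be $W$ with the columns outside $I$ set to zero. Call the batch good if $W_IW_I^T\succeq(q/2)WW^T$. In both the long and the short case, a good batch satisfies
\begin{equation}\label{good}
N_qW_IW_I^T\succeq(qN/6)WW^T .
\end{equation}
In the long case all batches are good. In the short case, (F1) applied to the vectors $(WW^T)^{-1/2}w_i$ shows that a batch fails to be good with probability at most $Ke^{-qn\omega/8}$. Here $N\le12xT$, so $n\omega\ge x^2/(c_1N\delta)\ge x/(12Kc_1)$. For small $c_1$, the pilot and regression batches are therefore good. By Chernoff's bound, all entries of $W_I\one_n/n$ are at least $c_0/16$ for these two batches.

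If $\theta\ge C_1x^2\theta_c$, then in the short case \eqref{range} gives $n\omega\ge c_0^2n\theta^2\ge cC_1^2x^2p/T^2$. Every weight is at least $p^{-0.1}/(8x)$. For large $C_1$ we get $qn\omega/8\ge2xT$, and a union bound shows that all batches are good.

Since $Nn\delta/\ell$ is large, Chernoff's bound gives $ch_j\le\hat h_j\le Ch_j$ for all $j$. In particular $\hat\nu\asymp\nu$. From now on we condition on the split and on the pilot batch. Let $B=\hat H^{-1/2}A$, and represent a token equal to word $j$ by $\phi=\hat H^{-1/2}e_j$. Because $D_0(j,i)\le h_j$,
\begin{equation}\label{token}
\sigma_K(BW)^2\ge cn\theta,\qquad\E\phi\phi^T\preceq CI,\qquad\|\phi\|^2\le C/\delta .
\end{equation}

\noindent{\it (b) Repeated SVD.} This part is needed only for the second claim. Let $\mathcal S=\col(B)$, or $\mathcal S=\col(W^T)$ if the data were transposed. Let $e$ be the number of columns of $Y'$. For later use we allow any start $U_0$ that $\alpha$-covers $\mathcal S$, and we put
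\begin{equation}\label{chi}
\chi=\frac{x(\sqrt{d_0e}+d_0)}{\alpha^2Nn\theta}.
\end{equation}
Suppose $U_{t-1}$ $(\alpha/2)$-covers $\mathcal S$. Given the past, apply Lemma~\ref{lem:step} to $U_{t-1}^TY'$ and $U_{t-1}^TY''$. By \eqref{good} and \eqref{token}, $v/s^2\le Cx2^t/(\alpha^2Nn\theta)$. Also $d_{t-1}\le2d_0/1024^{t-1}$ whenever step $t$ is performed. Hence the error $\Delta_t$ of this step has conditional mean at most $C16^{-t}(\chi+\sqrt\chi)$.

The step multiplies the covering constant by at least $1-\Delta_t$. If $\chi$ is below a small constant, Markov's inequality shows that, with probability at least $2/3$, we have $\Delta_t\le2^{-t-1}$ for all $t$. The output then $(\alpha/2)$-covers $\mathcal S$. The $x$ runs are independent, so one of them succeeds with probability at least $1-3^{-x}$.

In the present theorem $\alpha=1$, $d_0e=np$, and $\sqrt{np}/(Nn)\le\theta_c$. In the long case $d_0\le\sqrt{np}$. In the short case $p/n\le K/(n\delta)\le KN/\log p\le Cx$, so $d_0\le C\sqrt{xnp}$. Thus $\chi\le Cx^{3/2}\theta_c/\theta$, which is small when $C_1$ is large.

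\medskip\noindent{\it (c) Some instrument has strength at least $c\rho$.} Now $I$ refers to the regression batch. The columns $z_i$ of $Z$ satisfy $\sum_i\|z_i\|^2=Kn$. So setting the large ones to zero changes $ZW_I^T/n$ by at most $K\hat\nu$. This is small compared with $\rho$, and we may ignore that operation here. If the data were transposed and $b=\theta$, a successful run gives strength at least $\sqrt\omega/2$, and we are done.

In all other cases the list contains a $Z$ with the row space of $Y=U^T\hat H^{-1/2}D'$, where $U$ has $K$ orthonormal columns, does not depend on the regression tokens, and satisfies
\[
s:=\sigma_K(U^TBW_I)\ge c\sqrt{nb}.
\]
For $b=\theta$, take a successful run. For $b=\delta\omega$, let $U$ select one anchor word of each topic, so that $U^TB$ is diagonal with entries at least $c\sqrt\delta$.

Let $Q=W_I^T(W_IW_I^T)^{-1/2}$. Its rows have norm at most $C/\sqrt{n\omega}$. Write $Y=SQ^T+E$, where $S$ is $K\times K$ with $\sigma_K(S)=s$ and $E$ is centered. By \eqref{token}, Bernstein's inequality and (F2),
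\[
\|EQ\|\le C\Big(\sqrt{\frac xN}+\frac{x}{N\sqrt{n\delta\omega}}\Big),\qquad
\|E\|_F\le C\Big(\sqrt{\frac nN}+\sqrt{\frac xN}+\frac x{N\sqrt\delta}\Big).
\]
The first bound is at most $s/2$, because $b\ge\delta\omega$ and $Nn\delta\omega/x$ is large. The second is at most $Cs\{1+(Nb)^{-1/2}\}$, because also $x^2\le Nn\delta$. Thus $\tilde Y=S^{-1}Y$ has $\sigma_K(\tilde YQ)\ge1/2$ and $\|\tilde Y\|\le C\{1+(Nb)^{-1/2}\}$. Up to a rotation, $Z=\sqrt n(\tilde Y\tilde Y^T)^{-1/2}\tilde Y$. Therefore
\[
\sigma_K(ZW_I^T/n)\ge\frac{\sigma_K(\tilde YQ)\,\sigma_K(W_I)}{\sqrt n\,\|\tilde Y\|}\ge c\rho .
\]

\noindent{\it (d) Vertices and selection.} Condition on everything except $D''$ of the regression batch. There are at most $x+p^K$ instruments. For each of them let $\Lambda=ZW_I^T/n$, so that $\|\Lambda\|\le1$. Let $\tilde w=W_I\one_n/n\in[c,1]^K$. Each coordinate of $\hat y_j$, and also $\hat m_j$, is a sum of independent terms bounded by $C/(Nn\nu)$, with total variance at most $Ch_j/(Nn)$. Bernstein's inequality at level $C\ell$ gives, for all words and instruments,
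\[
\hat y_j=\Lambda a_j+O(\nu h_j),\qquad\hat m_j=\tilde w^Ta_j+O(\nu h_j).
\]
So $\hat r_j=V\pi_j+O(\nu)$, where $V$ and $\pi_j$ are as in Lemma~\ref{lem:simplex} with $\tilde w$ in place of $\bar w$. Hence $\hat V=V\Pi+O(\nu)$ for a matrix $\Pi$ whose columns are probability vectors, and
\begin{equation}\label{cert}
\sigma_K(\hat V)\le C\{\sigma_K(\Lambda)+\nu\}.
\end{equation}

Suppose $\varepsilon=\nu/\sigma_K(\Lambda)$ is small. Comparing $\hat V$ with the choice of $K$ anchor words gives $|\det\Pi|\ge1-C\varepsilon$. By Hadamard's inequality, each column of $\Pi$ has Euclidean norm at least $1-C\varepsilon$, and so has an entry at least $1-C\varepsilon$. These entries lie in different rows, since the determinant is not small. After relabeling, $\hat V=V(I+O(\varepsilon))$. It follows that $\sigma_K(\hat V)\ge c\sigma_K(\Lambda)$ and
\[
\hat V^{-1}\hat y_j=\diag(\tilde w)a_j+O(\varepsilon h_j).
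\]
Taking positive parts preserves this bound, and the column sums are then $\tilde w(k)+O(\varepsilon)$. So Step 5 applied with this instrument gives $\Loss\le C\varepsilon$.

By (c), some instrument has $\sigma_K(\hat V)\ge c\rho$, and hence so does the selected one. By \eqref{cert} its strength is at least $c'\rho$. Thus $\Loss\le C\nu/\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:sc}}

Write $X=\sum_iX_i$. In a product of two terms of $X_i$, the mean vanishes unless both use the same pair of tokens. So for a fixed matrix $F$ and unit vectors $a,a'$,
\begin{equation}\label{second}
\E X_iFX_i=\frac{\tr(\Sigma_iF)\Sigma_i+\Sigma_iF^T\Sigma_i}{np},\qquad\E|a^TX_ia'|^2\le\frac C{np}.
\end{equation}
We also claim that
\begin{equation}\label{mixed}
\E\|X_ia\|^2\|X_i\|^k\le Cn^{-1}(p/n)^{k/2},\qquad k=0,1,2.
\end{equation}
It suffices to treat real $a$. Let $y=\sum_s\xi_{is}$, $\alpha_s=a^T\xi_{is}$ and $\Psi(y)=1+\|y\|^2/(Np)$. The matrix $X_i$ is a multiple of $yy^T-\sum_s\xi_{is}\xi_{is}^T$, so
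\[
\|X_i\|\le C\sqrt{p/n}\,\Psi(y),\qquad
\|X_ia\|^2\le\frac{C\Psi(y)}{Nn}\Big\{\Big(\sum_s\alpha_s\Big)^2+\sum_s\alpha_s^2\Big\}.
\]
Every moment of $\Psi(y)$ is bounded, by symmetrization and the Khintchine--Kahane inequality. Shifting $y$ by $O(\sqrt p)$ changes $\Psi$ by at most a constant factor. Removing token $s$ thus gives $\E\Psi^3\alpha_s^2\le C$. For $s\ne s'$, the mean of $\Psi^3\alpha_s\alpha_{s'}$ is unchanged if $\Psi^3$ is replaced by its mixed second difference in $\xi_{is}$ and $\xi_{is'}$. The Hessian of $\Psi^3$ has norm at most $C\Psi^2/(Np)$, so this difference is at most $C\Psi(y-\xi_{is}-\xi_{is'})^2/N$ in absolute value. Hence $|\E\Psi^3\alpha_s\alpha_{s'}|\le C/N$. Summing proves \eqref{mixed}.

Fix $z$ whose imaginary part exceeds a large constant. Let $G=(z-X)^{-1}$, $G_i=(z-X+X_i)^{-1}$ and $\bar G=\E G$. These matrices are symmetric with norm at most one, and
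\[
G=G_i+G_iX_iG_i+G_iX_iGX_iG_i .
\]
By \eqref{second} and \eqref{mixed}, $\E|u^T(G-G_i)v|^2\le Cn^{-1}(1/p+p/n)$ for unit $u,v$. The Efron--Stein inequality then gives $u^TGv=u^T\bar Gv+o(1)$ in $L^2$, uniformly in $u,v$, and the same holds with $G_i$ on the left. Averaging over a basis, $p^{-1}\tr(\Sigma_iG_i)=p^{-1}\tr(\Sigma_i\bar G)+o(1)$ in $L^2$.

Next, the expansion and \eqref{mixed} give
\[
\E u^TX_iGv=\E u^TX_iG_iX_iG_iv+O(n^{-1}\sqrt{p/n}).
\]
Sum over $i$, and use $XG=zG-I$ and \eqref{second}. In operator norm,
\[
z\bar G-I=\mathcal T(\bar G)\bar G+o(1),\qquad\mathcal T(F)=\frac1{np}\sum_i\tr(\Sigma_iF)\Sigma_i .
\]
Here $\|\mathcal T(F)\|\le C\|F\|$ and $\mathcal T(I)=I+o(1)$. The function $\gamma(z)=\int(z-y)^{-1}d\mu_{sc}(y)$ satisfies $z\gamma-1=\gamma^2$. Subtracting gives $|z|\,\|\bar G-\gamma I\|\le2C\|\bar G-\gamma I\|+o(1)$, so $\|\bar G-\gamma I\|\to0$.

Thus, for any sequence of unit vectors $u$, the Stieltjes transform of the spectral measure of $X$ at $u$ converges in probability to $\gamma$ on an open set. The measure therefore converges weakly to $\mu_{sc}$ in probability, which is the assertion. \qed

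\subsection{Proof of Theorem~\ref{thm:sharp}}

Take any sequence of members of the class. Constants may now depend on $c_2$ and $\kappa$, and $o(1)$ is in probability. Put $t=2+\eta$ and $\gamma=\gamma(t)=(t-\sqrt{t^2-4})/2$. Since $\gamma\to1$ as $\eta\to0$, we can choose $\eta$ so that
\[
\kappa':=\kappa\sqrt{(1-2\eta)/(1+\eta)}>1/\gamma .
\]
We may assume that $\psi(\theta)$ is below a small constant. As $N\theta\asymp\sqrt{p/n}\to0$, this implies $Nn/(p\log p)\to\infty$.

\medskip\noindent{\it (a) Normalization.} By Chebyshev's inequality, the averages of $w_i$ and $w_iw_i^T$ over each group are $\bar w+o(1)$ and $\Sigma_W+o(1)$. Chernoff's bound then gives $\max_j|\tilde m_j/m_j-1|=o(1)$.

Let $g_j=p^{-1}\sum_{j'}\Omega(j,j')/(m_jm_{j'})$. We claim that $\max_j|\tilde g_j-g_j|=o(1)$. All terms of $\tilde g_j$ are nonnegative, so we may replace $\tilde m$ by $m$. Then $\tilde g_j=(\eta n)^{-1}\sum_iz_iD''(j,i)/m_j$, with $z_i=p^{-1}\sum_{j'}D'(j',i)/m_{j'}\in[0,C]$. Given $I_1$ and $D'$, Bernstein's inequality shows that this equals $a_j^T\zeta/m_j+o(1)$ uniformly in $j$, where $\zeta=(\eta n)^{-1}\sum_iz_iw_i$. Finally $\zeta=\E\zeta+o(1)$, $\|a_j\|_1/m_j\le1/c_0$, and $a_j^T\E\zeta/m_j=g_j$. This proves the claim. Condition on the groups and on the tokens in $I_1$.

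\medskip\noindent{\it (b) Signal and noise.} For $i\in I_0$ let $b_i=\E\phi_{is}=\tilde M^{-1/2}Aw_i$. For the proof only, draw independent $\upsilon_{is}$ uniform on $\{0,2\}$, and put $\xi_{is}=\phi_{is}-\upsilon_{is}b_i$. This vector is centered, and its covariance $\Sigma_i$ is diagonal with entries $D_0(j,i)/\tilde m_j$. For artificial documents put $\xi_{is}=\phi_{is}$. In the sum $(n_0p)^{-1}\sum_i\tr(\Sigma_i)\Sigma_i$, the real documents contribute $\diag(g_j)+o(1)$ and the artificial ones contribute $\diag(t_j)$. The total is $\tilde gI+o(1)$. So Lemma~\ref{lem:sc} applies to the vectors $\tilde g^{-1/4}\xi_{is}$, with $n_0$ in place of $n$. Let $X$ be the resulting matrix.

Let $\bar\Sigma$ be the average of $w_iw_i^T$ over $I_0$, and put
\[
q_i=\bar\Sigma^{-1/2}w_i,\qquad S=\sqrt{n_0N(N-1)/(\tilde gp)},\qquad P=\sqrt S\,\tilde M^{-1/2}A\bar\Sigma^{1/2}.
\]
Then $\|q_i\|\le C$. Since $\tilde g\le(1+\eta)p_*/p+o(1)$, we have $\sigma_K(P)^2\ge\kappa'-o(1)$. Expanding $\hat G$ gives $\hat G=PJP^T+PF^T+FP^T+X$, where
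\[
J=\mathrm{avg}\big(\upsilon_{is}\upsilon_{is'}q_iq_i^T\big),\qquad F=\sqrt S\,\mathrm{avg}\big(\upsilon_{is'}\xi_{is}q_i^T\big),
\]
and the averages run over $i\in I_0$ and $s\ne s'$. By Chebyshev's inequality $J=I+o(1)$. The average over $s\ne s'$ in $F$ is a mixture of averages of $\lfloor N/2\rfloor$ independent centered terms. Hence $\E\|F\|_F^2\le CSp/(Nn)\le C\sqrt{p/n}\to0$.

With $\tilde P=PJ^{1/2}+FJ^{-1/2}$ we get $\hat G=\tilde P\tilde P^T+X+o(1)$ in operator norm. Let $O$ be an orthonormal basis of $\col(P)$. The space $\col(\tilde P)=\col(P+FJ^{-1})$ has an orthonormal basis $\tilde O=O+o(1)$. We can write $\tilde P\tilde P^T=\tilde O\Gamma\tilde O^T$ with $\Gamma\succeq(\kappa'-o(1))I$. We need no upper bound on $\Gamma$.

\medskip\noindent{\it (c) The space $\mathcal U$.} Average Lemma~\ref{lem:sc} over a basis. It shows that $X$ has $o(p)$ eigenvalues of absolute value above $2+\eta/2$. By Weyl's inequalities, $\dim\mathcal U=o(p)$.

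Let $f$ be continuous with compact support, and equal to $1/(t-y)$ for $y\in[-2,2]$. Apply Lemma~\ref{lem:sc} to $f$, with polarization, and to $\{(t-y)f(y)-1\}^2$. We obtain
\[
O^Tf(X)O=\gamma I+o(1),\qquad(t-X)f(X)O=O+o(1).
\]
Put $V=f(X)O\{\tilde O^Tf(X)O\}^{-1}$. Then $\|V\|\le C$, $\tilde O^TV=I$, and
\[
(\hat G-t)V=\tilde O\Gamma'+o(1),\qquad\Gamma'=\Gamma-\gamma^{-1}I\succeq cI .
\]
For a unit vector $y\in\R^K$, let $v=Vy$ and $u=(\hat G-t)v=\tilde O\Gamma'y+o(1)$. Then $v^Tu\ge c-o(1)$. Write $u=u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$. On $\mathcal U^\perp$ the eigenvalues of $\hat G-t$ lie in $[-2t,0]$. Therefore $v^Tu\le\|v\|\|u_1\|$ and $\|u_2\|\le2t\|v\|$. So $\|u_1\|\ge c'$ and $\|u_2\|\le C$, and hence $\|u_1\|\ge c''\|u\|$.

The vectors $\tilde O\Gamma'y$ have norm at least $c$ and point in all directions of $\col(\tilde O)$. Thus $\mathcal U$ $\alpha$-covers $\col(\tilde M^{-1/2}A)$ for a constant $\alpha>0$, with probability tending to one.

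\medskip\noindent{\it (d) The remaining steps.} The corpus $I_2$ has about $\eta n$ documents. It lies in the class after $c_0,\omega,\theta$ are reduced by constant factors, and its tokens are independent of $\mathcal U$. We follow the proof of Theorem~\ref{thm:rate}. The condition on $x$ holds eventually. All batches are good with probability tending to one, since $q|I_2|\omega\ge p^{0.9}$ eventually.

The diagonal matrix $L=\hat H^{1/2}\tilde M^{-1/2}$ and its inverse are bounded, and $(Lv)^T(L^{-1}u)=v^Tu$. So $U_0$ $\alpha'$-covers $\col(B)$ for a constant $\alpha'>0$. In \eqref{chi}, $\chi=O(\sqrt{d_0/p})=o(1)$. The condition $\theta\ge Cx^2\theta_c$ was used only to make the batches good and $\chi$ small. The rest of that proof applies, with constants in the error bound depending on $\alpha'$. Since $\psi_x\le2\psi$ eventually, the theorem follows. \qed

\subsection{Proof of Lemma~\ref{lem:perc}}

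Replace the observations one at a time. The replacement of $y_e$ reports the edge $a$ opened by $e$, if any, together with $\sigma_a$. Let $\mathcal G$ be generated by the other current observations, and let $c_a=\mathrm{Cov}(\sigma_v,\sigma_a\mid\mathcal G)$. Given $\mathcal G$, observing $y_e$ raises the expected square of the conditional mean of $\sigma_v$ by
\[
\sum_y\frac{\mathrm{Cov}(\sigma_v,1\{y_e=y\}\mid\mathcal G)^2}{\PP(y_e=y\mid\mathcal G)}
\le\sum_y\frac{\{\sum_ac_ak_{e,a}(y)\}^2}{\underline\mu_e(y)}=\sum_a\varrho_{e,a}c_a^2 .
\]
Observing $\sigma_a$ raises it by at least $c_a^2$, by the Cauchy--Schwarz inequality. So no replacement decreases the quantity to be bounded. After all replacements, suppose $v$ is not joined to $o$. Flipping all signs in the cluster of $v$ leaves the observations unchanged, so the conditional mean of $\sigma_v$ is zero. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

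We build a null model in which topic 1 has many anchor words. In each alternative, one of these words lies slightly outside the null simplex, in a direction that is hard to see. Let $\eta$ be a small multiple of $\epsilon$, the factor depending on $K$. The constants $C,c$ below do not depend on $\epsilon$.

\medskip\noindent{\it (a) The documents.} Fix linearly independent probability vectors $u^{(1)},\ldots,u^{(K-1)}$ with $u(1)=u(3)$ and all entries at least $0.9/K$. Let $k(i)$ run cyclically through $1,\ldots,K-1$, and let $u_i=u^{(k(i))}$. With independent fair signs $\tau_i$, put
\[
w_i=u_i+\lambda\tau_i(e_3-e_2),\qquad\lambda^2=C_2\omega .
\]
For $g=e_3-e_1$ we have $g^Tw_i=\lambda\tau_i$. Write $w_i=\Psi\zeta_i$, where $\zeta_i=(\sqrt{K-1}\,e_{k(i)},\tau_i)\in\R^K$ and $\sigma_K(\Psi)\ge c\lambda$. For large $n$, the event
\[
\mathcal E=\Big\{n^{-1}\sum_i\zeta_i\zeta_i^T\succeq(1-\eta)I\Big\}
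\]
has probability at least $0.99$. Choose $C_2$ so that $\lambda_{\min}(\Sigma_W)\ge2\omega$ on $\mathcal E$. For small $c_3$, all entries of $W$ are at least $0.8/K$.

\medskip\noindent{\it (b) The words.} Let $J=\lfloor\eta p/4\rfloor$, and let $d\in[1/\eta,2/\eta]$ be a power of two. Let $p_1$ be the largest multiple of $d$ not exceeding $p-2J-K-2$. Split $p_1$ words into blocks of size $d$. On each block take the $d-1$ nonconstant rows of a Sylvester--Hadamard matrix. After scaling, these give $L=p_1(1-1/d)$ functions $f_l$ that are centered and orthonormal for the uniform law on the $p_1$ words. For large $p$, $p_1\ge(1-\eta)p$ and $L\ge(1-2\eta)p$.

With further independent fair signs $\sigma_l$, let $f=L^{-1/2}\sum_l\sigma_lf_l$. It has mean zero and mean square one, and $|f|\le\sqrt d$. Define $\beta>0$ by $\beta^2\lambda^2/4=\theta':=(1+\epsilon/4)\theta$. For small $c_4$ we have $\beta\sqrt d\le\eta$. The null matrix $A^{(0)}$ has the following rows:
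\begin{itemize}
\item $J$ {\it pairs} of words, each word with row $2\delta e_1$;
\item two {\it rare anchors}, with rows $2\delta e_2$ and $2\delta e_3$;
\item $K-1$ {\it heavy} words, with rows $e_1/4$, $(e_2+e_3)/4$, and $e_k/4$ for $k\ge4$;
\item $p_1$ {\it diffuse} words, with rows $\{\one_K+\beta f(j)g\}/(4p_1)$;
\item the remaining words, which share $\one_K/2-4J\delta e_1-2\delta(e_2+e_3)$ equally.
\end{itemize}
For small $c_3$ this is a topic matrix with $h_{\min}\ge2\delta$. The probabilities of the heavy and remaining words do not depend on the signs.

Let $\Delta>0$ be below a small constant. For $1\le r\le J$, obtain $A^{(r)}$ by changing the rows of pair $r$ to $2\delta(e_1\pm\Delta g)$. One entry is now negative, so we change the factorization. Put $\Delta'=\Delta/(1+2\Delta)$, and let $\Gamma$ be the identity with its third column replaced by $(1-\Delta')e_3+\Delta'e_1$. Alternative $r$ is the pair $(A^{(r)}\Gamma,\Gamma^{-1}W)$.

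The row $e_1-\Delta g$ becomes $(1+\Delta)e_1$, an anchor of topic 1. The other topics keep their anchors, and all rows are nonnegative with sums at least $\delta$. Since $\Gamma=I+O(\Delta)$ has unit column sums, the new weights are probability vectors with entries at least $1/(2K)$, and $\lambda_{\min}(\Sigma_W)\ge\omega$ on $\mathcal E$. The row sum of the first heavy word is $1/4$ under the null and $(1+\Delta')/4$ under every alternative.

It remains to check the signal strength, which depends only on $D_0=A^{(r)}W$. On $\mathcal E$,
\[
\lambda_K(M^{-1/2}\Omega M^{-1/2})\ge(1-\eta)\min_{\|y\|=1}\sum_j(a_j^T\Psi y)^2/m_j ,
\]
where $a_j$ are the rows of $A^{(r)}$. The heavy words contribute at least $c\sum_{k<K}y_k^2$. The diffuse words have $m_j\le(1+\eta)/(4p_1)$, and since $f$ is centered they contribute at least $\theta'y_K^2/(1+\eta)$. So the eigenvalue is at least $(1-2\eta)\theta'$. Next, $p_*\le\max_i\sum_jD_0(j,i)/m_j$. Each ratio is at most $1+3\eta$ for a diffuse word and at most $2K$ otherwise, so $p_*\le(1+C\eta)p$. By the choice of $\eta$, all these models lie in $\Phi(\delta,\omega,\theta)$ on $\mathcal E$.

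\medskip\noindent{\it (c) Information about one document.} Let $P_r$ be the law of the corpus under model $r$, averaged over $(\tau,\sigma)$. Apply Lemma~\ref{lem:perc} with the tokens as observations. The vertices are the documents, the indices $l$, and a root. A token of document $i$ has law $\mu_i+\tau_ik_0+\sum_l\tau_i\sigma_lk_l$.

The function $k_l=\beta\lambda f_l/(4p_1\sqrt L)$ lives on the diffuse words, where we take $\underline\mu=(1-\eta)/(4p_1)$. The function $k_0$ lives on the rare anchors and on pair $r$, where $|k_0|\le2\delta\lambda$ and we take $\underline\mu=c\delta$. So a token joins its document to a given $l$, or to the root, with respective probabilities
\[
\varrho=\frac{\theta'}{(1-\eta)L},\qquad\varrho_0\le C\delta\omega .
\]
Let $\Pi$ be the probability that a given document is joined to the root. One of its own tokens must open an edge, so $\Pi\le\min\{1,CN\theta\}$.

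A self-avoiding path to the root passes through $k\ge0$ indices $l$ and $k$ further documents. It uses two distinct tokens in each of these documents. The expected number of such open paths is at most $N\varrho_0\{LnN(N-1)\varrho^2\}^k$. If $\theta\le(1-\epsilon)\theta_c$, then
\[
LnN(N-1)\varrho^2=\frac{p}{L(1-\eta)^2}\Big(\frac{\theta'}{\theta_c}\Big)^2\le1-\frac\epsilon2 .
\]
Summing over $k$ gives $\Pi\le\min\{1,CN\delta\omega/\epsilon\}$ in this case.

\medskip\noindent{\it (d) Testing.} Let $\mathcal F$ be the corpus with the two words of each pair merged. Its law is the same under all $P_r$. What remains is one sign for each token that falls in a pair. These signs are independent fair coins, except that under $P_r$ a sign in pair $r$ and document $i$ has mean $\Delta\lambda\tau_i/u_i(1)$ given $(\tau,\sigma)$.

Reveal the signs in pair $r$ one at a time, after $\mathcal F$. The divergence of a sign from a fair coin is at most the square of its mean. By Jensen's inequality, the expected square can only grow if we condition on all other tokens. A token falls in pair $r$ with probability at most $4\delta$, independently of $(\tau,\sigma)$ and of the other tokens. The chain rule and Lemma~\ref{lem:perc} now give
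\[
\mathrm{KL}(P_r\|P_0)\le CNn\delta\omega\,\Delta^2\,\Pi .
\]
Take $\Delta=c\min\{1,\psi(\theta)\}$ for the first claim, and $\Delta=c\min\{1,\sqrt\epsilon\,\psi(\delta\omega)\}$ for the second. For small $c$ and large $p$, part (c) gives $\mathrm{KL}(P_r\|P_0)\le0.01\log J$.

Let $F_r=dP_r/dP_0$. It depends only on $\mathcal F$ and on the signs in pair $r$. So under $P_0$, given $\mathcal F$, the $F_r$ are independent with mean one. The average $\tilde F=J^{-1}\sum_rF_r1\{F_r\le\sqrt J\}$ has conditional mean at most one and conditional variance at most $J^{-1/2}$. Also $\E_r(\log F_r)_+\le\mathrm{KL}(P_r\|P_0)+1$. Hence, for large $p$,
\begin{align*}
\mathrm{TV}\Big(P_0,J^{-1}\sum_rP_r\Big)&\le\E_0(1-\tilde F)_+\le J^{-1/4}+\max_rP_r(F_r>\sqrt J)\\
&\le J^{-1/4}+0.02+\frac2{\log J}\le0.1 .
\end{align*}

Given an estimator, reject the null when its row sum at the first heavy word exceeds $1/4+\Delta'/8$. Row sums do not depend on the order of the topics, so an error of this test implies $\Loss\ge\Delta'/8$. One of the two error probabilities is at least $0.45$. After removing $\mathcal E^c$, some member of the class has $\PP(\Loss\ge\Delta'/8)\ge0.44$. Thus $R^*\ge\Delta'/8$. \qed

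\end{document}
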